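# Kernel-Based Reinforcement Learning: A Short Finite-Time Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit exploration in episodic Markov decision processes that are Lipschitz in a known metric. Domingues, Ménard, Pirotta, Kaufmann and Valko proved that Kernel-UCBVI with bandwidth $\sigma$ has regret $\widetilde O(H^2\sqrt{NK}+L_1KH\sigma+H^3NM)$ over $K$ episodes of length $H$. Here $N$ and $M$ are the $\sigma$-covering numbers of the state-action space and the state space, and $L_1$ is a Lipschitz constant of the optimal $Q$-functions. We give a short, self-contained proof with explicit constants, for the same algorithm, bonus and assumptions. It needs no method of mixtures, no Bernstein inequality and no covering of a function class. One further paragraph improves the regret exponent, to the optimal $\frac{d+1}{d+2}$ when the state space has dimension at most two, where $d$ is the state-action dimension.

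## 1. Introduction

An agent that learns to control an unknown environment pays for its ignorance through its *regret*, the reward it loses relative to an optimal policy. In a continuous space it may never see the same state twice, so it has to generalize from nearby observations. Kernel-based reinforcement learning does this by averaging past transitions, with weights that decay with distance. Domingues et al. (2021), cited below as [D], added an exploration bonus to these averages and bounded the regret of the resulting algorithm, Kernel-UCBVI.

This paper gives a simpler proof of that bound. The hard step is to compare the estimated transition operator $\widehat P$ with the true operator $P$ on a function $f$ that depends on the data. In [D], this is done by proving a Bernstein inequality for weighted sums and making it uniform over a class of Lipschitz functions. Two observations remove this machinery.

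1. The condition $\mathbb E e^Y\le1$ survives when $Y$ is multiplied by a weight in $[0,1]$. So kernel weights require no concentration theory of their own.
2. The regret analysis only needs $\widehat Pf\le(1+1/H)Pf+\text{error}$ for $f\ge0$. Such inequalities can be added with nonnegative coefficients. So it is enough to treat indicators of small cells, which are Bernoulli variables.

**Related work.** Smoothing kernels entered reinforcement learning with Ormoneit and Sen (2002), whose guarantees are asymptotic. The finite-time analysis of [D] was extended to changing environments by Domingues et al. (2021b), and its result is surveyed by Belomestny et al. (2026). Long, Li and Wu (2026) obtain a better dependence on $H$ for a variant with a variance-dependent bonus, using an additional empirical Bernstein inequality. We know of no earlier simplification of the proof in [D].

Our outline follows [D]. The $(1+1/H)$ recursion, and the idea of controlling each next state separately, come from the tabular analysis of Azar, Osband and Munos (2017); see also Foster and Rakhlin (2023). Lemmas 1 and 2 below are versions of Lemmas 1 and 7 of [D] and are reproved here. The fine net and the counting of visits to cells also come from [D]. Optimism up to a slack is familiar from misspecified models (Jin et al., 2020). The convexity step in Lemma 3 and the dyadic union bound in Proposition 1 are standard martingale devices.

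**Contributions.** **(1)** We prove Theorem 1 of [D] in full, using one elementary lemma for all kernel-weighted deviations. **(2)** The proof shows that the part of the bonus proportional to $\sigma$ can be dropped. **(3)** Applying the second observation at several scales improves the regret exponent of the same algorithm.

## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $Pf(z)=\int f(y)\,P(\mathrm dy\mid z)$. The $t$-covering number of a metric space is the least number of closed balls of radius $t$ that cover it. All covering numbers used are assumed finite.

**Markov decision processes.** Let $\mathcal X$ and $\mathcal A$ be the state and action spaces, and let $\mathcal Z=\mathcal X\times\mathcal A$. Playing $z=(x,a)$ at step $h\in[H]$ yields a reward in $[0,1]$ with mean $r_h(z)$ and a next state with law $P_h(\cdot\mid z)$. The value functions of a policy $\pi$ and the optimal value functions vanish at step $H+1$ and satisfy
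$$
\begin{aligned}
Q_h^\pi&=r_h+P_hV_{h+1}^\pi, & V_h^\pi(x)&=Q_h^\pi(x,\pi(h,x)),\\
Q_h^*&=r_h+P_hV_{h+1}^*, & V_h^*(x)&=\max_aQ_h^*(x,a).
\end{aligned}
$$
We use Borel $\sigma$-algebras and, as is implicit in [D], take maxima over actions to be attained measurably.

**Learning problem.** In episode $k\in[K]$ the agent follows a policy $\pi_k$, determined by earlier episodes, from an arbitrary state $x_1^k$. At step $h$ it plays $z_h^k=(x_h^k,a_h^k)$ and observes a reward $r_h^k$ and a state $x_{h+1}^k$. The regret is
$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k).$$

**Assumption 1.** The learner knows a metric on $\mathcal Z$ of the form $\rho((x,a),(x',a'))=\rho_{\mathcal X}(x,x')+\rho_{\mathcal A}(a,a')$.

**Assumption 2.** For constants $\lambda_r>0$ and $\lambda_p\ge0$, each $r_h$ is $\lambda_r$-Lipschitz and each map $z\mapsto P_h(\cdot\mid z)$ is $\lambda_p$-Lipschitz in the 1-Wasserstein distance. Thus $P_hf$ is $\lambda_pL$-Lipschitz whenever $f$ is bounded and $L$-Lipschitz.

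Set $L_h=\lambda_r\sum_{i=0}^{H-h}\lambda_p^i$ and $L_{H+1}=0$, so that $L_h=\lambda_r+\lambda_pL_{h+1}\le L_1$.

**Lemma 1.** *The functions $Q_h^*$ and $V_h^*$ are $L_h$-Lipschitz.*

*Proof.* Use backward induction on $h$. If $V_{h+1}^*$ is $L_{h+1}$-Lipschitz, then $r_h+P_hV_{h+1}^*$ is $L_h$-Lipschitz. Maximizing over $a$ preserves this constant. ∎

## 3. Algorithm

This section recalls Kernel-UCBVI from [D]. Its parameters are a bandwidth $\sigma>0$, a regularizer $\beta>0$ and a confidence level $\delta\in(0,1)$.

### 3.1 Kernel Function

**Assumption 3.** The kernel profile $g:[0,\infty)\to[0,1]$ is non-increasing and differentiable, with $g(4)>0$. For some constants $C_1,C_2>0$, it satisfies $g(u)\le C_1e^{-u^2/2}$ and $|g'(u)|\le C_2$ for all $u$.

Infinite distances between actions are allowed, with the conventions $g(\infty)=0$ and $0\cdot\infty=0$.

### 3.2 Kernel Estimators and Optimism

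The weights, generalized counts and normalized weights in episode $k$ are
$$
w_h^s(z)=g\!\left(\frac{\rho(z,z_h^s)}{\sigma}\right),\qquad
\mathbf C_h^k(z)=\beta+\sum_{s<k}w_h^s(z),\qquad
\widetilde w_h^s(z)=\frac{w_h^s(z)}{\mathbf C_h^k(z)}.
$$
The estimators are
$$
\widehat r_h^k(z)=\sum_{s<k}\widetilde w_h^s(z)\,r_h^s,\qquad
\widehat P_h^kf(z)=\sum_{s<k}\widetilde w_h^s(z)\,f(x_{h+1}^s).
$$
The operator $\widehat P_h^k$ is positive and has total mass $1-\beta/\mathbf C_h^k$.

Starting from $V_{H+1}^k=0$, the algorithm computes
$$
\begin{aligned}
\widetilde Q_h^k&=\widehat r_h^k+\widehat P_h^kV_{h+1}^k+\mathtt B_h^k,\\
Q_h^k(z)&=\min_{s<k}\big[\widetilde Q_h^k(z_h^s)+L_h\,\rho(z,z_h^s)\big],\\
V_h^k(x)&=\min\big(H-h+1,\ \max_aQ_h^k(x,a)\big),
\end{aligned}
$$
where an empty minimum is $+\infty$. The policy $\pi_k$ is greedy for $(Q_h^k)_h$. By construction, $V_h^k$ is $L_h$-Lipschitz with values in $[0,H]$.

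Let $N_0$ be the $\sigma^2/(KH)$-covering number of $\mathcal Z$. The exact bonus of [D, Appendix B], with its reward and transition parts added together, is
$$
\mathtt B_h^k(z)=(H+1)\left(\sqrt{\frac{v_k}{\mathbf C_h^k(z)}}+\frac{\beta}{\mathbf C_h^k(z)}\right)+b_k\sigma,
$$
where
$$
\begin{aligned}
v_k&=2\log\frac{6HN_0\sqrt{1+k/\beta}}{\delta},\\
b_k&=\frac{8C_2}{\beta}+\frac{2C_2\sqrt{v_k}}{\beta^{3/2}}+2(\lambda_r+\lambda_p)L_1\Big(1+\sqrt{\log(e+C_1k/\beta)}\Big).
\end{aligned}
$$

## 4. Theoretical Guarantees & Discussion

Let $N$ and $M$ be the $\sigma$-covering numbers of $\mathcal Z$ and $\mathcal X$, written $|\mathcal C_\sigma|$ and $|\widetilde{\mathcal C}_\sigma|$ in [D]. We use three logarithmic quantities, each at least $1$:
$$
\theta=\sqrt{2\log(e+C_1K/\beta)},\qquad
\iota=v_K+\log M+\beta,\qquad
\Lambda=\frac{\iota\log(eK)}{g(2)}.
$$
The notation $\widetilde O$ hides logarithmic factors, including logarithms of covering numbers, and constants depending on $\lambda_r,\lambda_p,\beta,g$. Since $L_1\ge\lambda_r$, we have $b_K=\widetilde O(L_1)$. The statement in [D] absorbs the constants of the bonus into $L_1$ in the same way.

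**Theorem 1** (Theorem 1 of [D], with explicit constants). *Under Assumptions 1–3, with probability at least $1-\delta$, Kernel-UCBVI satisfies*
$$
\mathcal R(K)\le20H^2\sqrt{\Lambda NK}+(6b_K+44\theta L_1)KH\sigma+24\Lambda H^3NM. \tag{1}
$$
*In particular, $\mathcal R(K)=\widetilde O\big(H^2\sqrt{NK}+L_1KH\sigma+H^3NM\big)$.*

*Proof.* See Section 5. ∎

We say that a space has dimension at most $d$ if its $t$-covering number is $O(t^{-d})$ for $t\le1$.

**Corollary 1.** *Let $\mathcal Z$ have dimension at most $d$, where $d=0$ or $d\ge1$, and take $\sigma=K^{-1/(2d+1)}$. With probability at least $1-\delta$,*
$$\mathcal R(K)=\widetilde O\Big((H^3+L_1H)\,K^{\max(\frac12,\frac{2d}{2d+1})}\Big).$$

*Proof.* By Assumption 1, $M\le N=O(\sigma^{-d})$. The first term of (1) has exponent $\frac{3d+1}{4d+2}$ in $K$, and the other two have exponent $\frac{2d}{2d+1}$. The former equals $\frac12$ when $d=0$ and is at most the latter when $d\ge1$. ∎

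**Remark 1.** The proof never uses the term $b_k\sigma$ to obtain optimism. Hence (1) still holds if that term of the bonus is replaced by any number in $[0,b_K\sigma]$, including zero.

**Comparison to the original proof.** The table shows what takes the place of each component of [D].

| Task | In [D] | Here |
|---|---|---|
| Weighted sums | Hoeffding and Bernstein inequalities by the method of mixtures (Lemmas 2, 3) | One convexity inequality (Lemma 3) |
| Uniformity in $z$ | Gradient bounds for normalized quantities, a transfer lemma, two fine nets (Lemmas 6, 8) | One net, applied to a sum that is linear in the weights |
| Confidence intervals | Rewards and transitions separately (Propositions 1, 2) | One Bellman residual (Proposition 1) |
| Data-dependent functions | Variance estimates and the entropy of a Lipschitz class (Proposition 3, Lemma 5) | $M$ indicators and positivity (Proposition 2) |
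| Summation | Nearest neighbors, near and far events, integral comparisons (Propositions 5, 6, Lemma 9) | Any earlier point of the cell, and a harmonic sum |

**Comparison to other bounds for Lipschitz MDPs.** The argument also gives a better rate than Corollary 1.

**Theorem 2.** *Let $\mathcal Z$ and $\mathcal X$ have dimensions at most $d$ and $d_{\mathcal X}$. Set $q=\max(d_{\mathcal X},2)$ and $\sigma=K^{-1/(d+q)}$. Under Assumptions 1–3, with probability at least $1-\delta$, Kernel-UCBVI satisfies*
$$\mathcal R(K)=\widetilde O\Big((H^3+L_1H^2)\,K^{1-\frac1{d+q}}\Big).$$

*Proof.* See Appendix A. ∎

For $d_{\mathcal X}\le2$ the exponent is $\frac{d+1}{d+2}$, that of the lower bound for Lipschitz contextual bandits (Slivkins, 2014). For $d_{\mathcal X}>1$ it is smaller than the exponent $1-\frac1{d+d_{\mathcal X}+1}$ of Long, Li and Wu (2026), although their dependence on $H$ is better. Sinclair, Banerjee and Yu (2021) already reached the exponent of Theorem 2, with a zooming dimension in place of $d$, using a different algorithm based on adaptive discretization.

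## 5. Proof

We rely on three classical facts and no other outside result.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
- **Hoeffding's lemma** (Hoeffding, 1963). A centered variable $\eta$ with values in an interval of length $1$ satisfies $\mathbb Ee^{t\eta}\le e^{t^2/8}$ for all real $t$.
- **Azuma's inequality** (Azuma, 1967). A sum of $K$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{Kv}$ with probability at most $e^{-v/2}$.

Set $\varepsilon=\theta L_1\sigma$. We may assume
$$
\varepsilon\le1\qquad\text{and}\qquad C_2\sigma\le\beta, \tag{2}
$$
because otherwise the middle term of (1) exceeds $KH\ge\mathcal R(K)$.

Fix partitions of $\mathcal Z$ and $\mathcal X$ into at most $N$ and $M$ nonempty Borel *cells* of diameter at most $2\sigma$. To get them, assign each point to the first ball containing it in a minimal $\sigma$-covering.

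### 5.1 Concentration

We start with the bias caused by smoothing.

**Lemma 2.** *For all $k,h,z$, we have $\sum_{s<k}\widetilde w_h^s(z)\,\rho(z,z_h^s)\le\theta\sigma$.*

*Proof.* The function $ue^{-u^2/2}$ decreases on $[1,\infty)$. So for $u\ge\theta$ we have $ug(u)\le C_1\theta e^{-\theta^2/2}\le\theta\beta/K$. It follows that $ug(u)\le\theta\,(g(u)+\beta/K)$ for every $u\ge0$. Take $u=\rho(z,z_h^s)/\sigma$, sum over $s<k$, and divide by $\mathbf C_h^k(z)$. ∎

For a fixed step $h$, let $\mathcal F_s$ be the history up to and including the choice of $z_h^s$, and let $\mathcal F_{K+1}$ be the entire history. Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

**Lemma 3.** *Fix $h$ and $\ell,c>0$. For $s\in[K]$, let $Y_s$ be $\mathcal F_{s+1}$-measurable, with $|Y_s|\le c$ and $\mathbb E_se^{Y_s}\le1$. With probability at least $1-N_0e^{-\ell}$,*
$$
\sum_{s<k}w_h^s(z)Y_s\le\ell+\frac{c\beta}{H}\qquad\text{for all }k\in[K]\text{ and }z\in\mathcal Z.
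$$

*Proof.* For fixed $z$, the weight $w=w_h^s(z)$ lies in $[0,1]$ and is $\mathcal F_s$-measurable. By convexity,
$$\mathbb E_se^{wY_s}\le1-w+w\,\mathbb E_se^{Y_s}\le1.$$
Hence $\exp\big(\sum_{s<k}w_h^s(z)Y_s\big)$ is a supermartingale started at $1$. Apply Ville's inequality at the $N_0$ centers of a $\sigma^2/(KH)$-covering. With the stated probability, the sum is at most $\ell$ at every center and for every $k$.

Moving from any $z$ to its nearest center changes each weight by at most $C_2\sigma/(KH)\le\beta/(KH)$. It therefore changes the sum by at most $c\beta/H$. ∎

We use this lemma twice, first for the Bellman residual of $Q^*$.

**Proposition 1.** *With probability at least $1-\delta/3$, for all $k,h$ and everywhere on $\mathcal Z$,*
$$\big|\widehat r_h^k+\widehat P_h^kV_{h+1}^*-Q_h^*\big|\le\mathtt B_h^k+\varepsilon.$$

*Proof.* Write $\mathbf C=\mathbf C_h^k(z)$ and
$$
\eta_s=\frac{r_h^s+V_{h+1}^*(x_{h+1}^s)-Q_h^*(z_h^s)}{H},\qquad S=\sum_{s<k}w_h^s(z)\,\eta_s.
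$$
Given $\mathcal F_s$, the variable $\eta_s$ is centered and lies in an interval of length $1$. For each integer $j\ge0$, put
$$\ell_j=\log\frac{12\cdot2^jHN_0}{\delta},\qquad t_j=\sqrt{\frac{8\ell_j}{2^j\beta}}.$$
By Hoeffding's lemma, Lemma 3 applies to $Y_s=\pm t_j\eta_s-t_j^2/8$, with $\ell=\ell_j$ and $c=t_j+t_j^2/8$. The failure probabilities, summed over $h$, $j$ and both signs, total $\delta/3$. Outside these failures, since $\sum_{s<k}w_h^s(z)=\mathbf C-\beta$,
$$|S|\le\frac{\ell_j}{t_j}+\frac{t_j\mathbf C}{8}+\frac\beta H\qquad\text{for all }j,k,h,z.$$

Choose $j$ with $\mathbf C\le2^j\beta\le2\mathbf C$. Then $2^j\le2(1+k/\beta)$, so $\ell_j\le v_k$, and
$$|S|\le\sqrt{\ell_j2^j\beta/2}+\beta/H\le\sqrt{v_k\mathbf C}+\beta/H.$$
Finally,
$$
\big(\widehat r_h^k+\widehat P_h^kV_{h+1}^*-Q_h^*\big)(z)
=\frac{HS}{\mathbf C}+\sum_{s<k}\widetilde w_h^s(z)\big(Q_h^*(z_h^s)-Q_h^*(z)\big)-\frac{\beta Q_h^*(z)}{\mathbf C}.
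$$
By Lemmas 1 and 2, the middle term is at most $\varepsilon$ in absolute value. The other two contribute at most $H\sqrt{v_k/\mathbf C}+(H+1)\beta/\mathbf C\le\mathtt B_h^k(z)$. ∎

The second use covers functions that may depend on the data.

**Proposition 2.** *With probability at least $1-\delta/3$, for all $k,h,z$ and all $2L_{h+1}$-Lipschitz functions $f:\mathcal X\to[0,2H]$,*
$$
\widehat P_h^kf(z)\le\Big(1+\frac1H\Big)P_hf(z)+\frac{4H^2M\iota}{\mathbf C_h^k(z)}+8\varepsilon.
$$

*Proof.* For a cell $D$ of $\mathcal X$, put $p_s=P_h(D\mid z_h^s)$ and
$$Y_s=\frac{\mathbf 1_D(x_{h+1}^s)}{H+1}-\frac{p_s}{H}.$$
Since $e^{1/(H+1)}\le1+1/H$, we have $\mathbb E_se^{Y_s}\le(1+p_s/H)\,e^{-p_s/H}\le1$. Apply Lemma 3 to every pair $(h,D)$, with $c=1$ and $\ell=\log(3HMN_0/\delta)\le\iota-\beta$. With probability at least $1-\delta/3$, for all $k,h,z,D$,
$$
\widehat P_h^k\mathbf 1_D(z)\le\Big(1+\frac1H\Big)\sum_{s<k}\widetilde w_h^s(z)\,P_h\mathbf 1_D(z_h^s)+\frac{2H\iota}{\mathbf C_h^k(z)}. \tag{3}
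$$

The rest is deterministic. The step function $\underline f=\sum_D(\inf_Df)\mathbf 1_D$ satisfies $f-4\varepsilon\le\underline f\le f$. Its coefficients are nonnegative and sum to at most $2HM$. Adding the inequalities (3) with these coefficients gives
$$
\widehat P_h^kf(z)-4\varepsilon\le\widehat P_h^k\underline f(z)\le\Big(1+\frac1H\Big)\sum_{s<k}\widetilde w_h^s(z)\,P_hf(z_h^s)+\frac{4H^2M\iota}{\mathbf C_h^k(z)}.
$$
The function $P_hf$ is nonnegative and has Lipschitz constant at most $2\lambda_pL_{h+1}\le2L_1$. By Lemma 2, the last sum is at most $P_hf(z)+2\varepsilon$. The claim follows because $1+1/H\le2$. ∎

Let $\mathcal G$ be the event on which both propositions hold. It has probability at least $1-2\delta/3$.

### 5.2 Optimism

We allow a slack of $\varepsilon$ per remaining step. Define
$$\varepsilon_h=(H-h+1)\varepsilon,\qquad f_h^k=V_h^k-V_h^*+\varepsilon_h.$$
The function $f_h^k$ is $2L_h$-Lipschitz, and it is at most $2H$ by (2).

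**Proposition 3.** *On $\mathcal G$, for all $k,h$, we have $f_h^k\ge0$ and*
$$
0\le\widetilde Q_h^k-Q_h^*+\varepsilon_h-\widehat P_h^kf_{h+1}^k\le3\mathtt B_h^k+2\varepsilon. \tag{4}
$$

*Proof.* The middle expression in (4) equals
$$
\Big[\big(\widehat r_h^k+\widehat P_h^kV_{h+1}^*-Q_h^*\big)+\mathtt B_h^k+\varepsilon\Big]+\frac{\beta\,\varepsilon_{h+1}}{\mathbf C_h^k}.
$$
The bracket lies in $[0,2\mathtt B_h^k+2\varepsilon]$ by Proposition 1. The last term lies in $[0,\mathtt B_h^k]$ because $\varepsilon_{h+1}\le H$. This proves (4).

For nonnegativity, use backward induction from $f_{H+1}^k=0$. If $f_{h+1}^k\ge0$, then (4) gives $\widetilde Q_h^k\ge Q_h^*-\varepsilon_h$. Since $Q_h^*$ is $L_h$-Lipschitz, each term of the minimum defining $Q_h^k(z)$ is at least $Q_h^*(z)-\varepsilon_h$. Maximizing over actions and using $V_h^*\le H-h+1$ gives $f_h^k\ge0$. ∎

### 5.3 Bounding the regret

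Define
$$
\Delta_h^k=V_h^k-V_h^{\pi_k}+\varepsilon_h=f_h^k+\big(V_h^*-V_h^{\pi_k}\big),\qquad R_h=\sum_{k=1}^K\Delta_h^k(x_h^k).
$$
On $\mathcal G$ we have $0\le\Delta_h^k\le2H$ and $\mathcal R(K)\le R_1$. Also $R_{H+1}=0$. We fix $h$ and bound $R_h$ in terms of $R_{h+1}$.

**One episode.** Work on $\mathcal G$. Let $n_k$ be the number of $s<k$ for which $z_h^s$ lies in the cell of $z_h^k$. Suppose that $n_k\ge1$, and let $z$ be any of these earlier points. Then
$$\rho(z,z_h^k)\le2\sigma,\qquad\mathbf C:=\mathbf C_h^k(z)\ge g(2)\,n_k.$$
With $f=f_{h+1}^k$, we obtain
$$
\begin{aligned}
(Q_h^k-Q_h^*)(z_h^k)+\varepsilon_h
&\le(\widetilde Q_h^k-Q_h^*)(z)+\varepsilon_h+4\varepsilon
&&\text{(definition of }Q_h^k\text{, Lemma 1)}\\
&\le\widehat P_h^kf(z)+3\mathtt B_h^k(z)+6\varepsilon
&&\text{(by (4))}\\
&\le\big(1+\tfrac1H\big)P_hf(z)+\tfrac{4H^2M\iota}{\mathbf C}+3\mathtt B_h^k(z)+14\varepsilon
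&&\text{(Proposition 2)}\\
&\le\big(1+\tfrac1H\big)P_hf(z_h^k)+\tfrac{4H^2M\iota}{\mathbf C}+3\mathtt B_h^k(z)+22\varepsilon
&&(P_hf\text{ is }2L_1\text{-Lipschitz}).
\end{aligned}
$$
Add to both sides the nonnegative number
$$(Q_h^*-Q_h^{\pi_k})(z_h^k)=P_h\big(V_{h+1}^*-V_{h+1}^{\pi_k}\big)(z_h^k).$$
Because $a_h^k$ is greedy, the left side becomes at least $\Delta_h^k(x_h^k)$. Using $\mathtt B_h^k(z)\le2H\sqrt{\iota/\mathbf C}+2H\iota/\mathbf C+b_K\sigma$, we get
$$
\Delta_h^k(x_h^k)\le\Big(1+\frac1H\Big)P_h\Delta_{h+1}^k(z_h^k)+6H\sqrt{\frac{\iota}{g(2)n_k}}+\frac{10H^2M\iota}{g(2)n_k}+3b_K\sigma+22\varepsilon. \tag{5}
$$

**Summing over episodes.** At successive visits to a given cell, $n_k$ takes the values $0,1,2,\dots$. So at most $N$ episodes have $n_k=0$, and together they contribute at most $2HN$ to $R_h$. For the other episodes, the harmonic sum and the Cauchy–Schwarz inequality give
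$$
\sum_{k:\,n_k\ge1}\frac1{n_k}\le N\log(eK),\qquad\sum_{k:\,n_k\ge1}\frac1{\sqrt{n_k}}\le\sqrt{KN\log(eK)}.
$$
Summing (5), and using $\Delta_{h+1}^k\ge0$ for the episodes with $n_k=0$, we find that on $\mathcal G$
$$
R_h\le\Big(1+\frac1H\Big)\sum_{k=1}^KP_h\Delta_{h+1}^k(z_h^k)+6H\sqrt{\Lambda NK}+12\Lambda H^2NM+K(3b_K\sigma+22\varepsilon). \tag{6}
$$

**Closing the recursion.** The function $\Delta_{h+1}^k$ is determined before episode $k$. Whether or not $\mathcal G$ holds, its values lie in an interval of length $2H$. Hence the variables $P_h\Delta_{h+1}^k(z_h^k)-\Delta_{h+1}^k(x_{h+1}^k)$, for $k\in[K]$, are martingale differences bounded by $2H$. Since $e^{-v_K/2}\le\delta/(6H)$, Azuma's inequality shows that, with probability at least $1-\delta/6$,
$$
\sum_{k=1}^KP_h\Delta_{h+1}^k(z_h^k)\le R_{h+1}+2H\sqrt{Kv_K}\qquad\text{for all }h.
$$
The intersection of this event with $\mathcal G$ has probability at least $1-\delta$. On it, (6) and $v_K\le\Lambda N$ give $R_h\le(1+1/H)R_{h+1}+A$ for all $h$, where
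$$A=10H\sqrt{\Lambda NK}+12\Lambda H^2NM+(3b_K+22\theta L_1)K\sigma.$$
Therefore
$$\mathcal R(K)\le R_1\le A\sum_{i=0}^{H-1}\Big(1+\frac1H\Big)^i\le(e-1)HA\le2HA,$$
which is (1). ∎

## 6. Conclusion

The regret bound of Kernel-UCBVI follows from one weighted supermartingale lemma, applied to a Bellman residual and to indicators of cells. Positivity then gives uniformity over Lipschitz functions with no further probabilistic argument. We leave open whether this algorithm attains the exponent $\frac{d+1}{d+2}$ when the state space has dimension greater than two.

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*. arXiv:1703.05449.
- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19.
- Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.
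- **[D]** Domingues, O. D., Ménard, P., Pirotta, M., Kaufmann, E., and Valko, M. (2021). Kernel-based reinforcement learning: A finite-time analysis. *ICML*. arXiv:2004.05599.
- Domingues, O. D., Ménard, P., Pirotta, M., Kaufmann, E., and Valko, M. (2021b). A kernel-based approach to non-stationary reinforcement learning in metric spaces. *AISTATS*. arXiv:2007.05078.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40.
- Foster, D. J., and Rakhlin, A. (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Long, K., Li, Y., and Wu, X. (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
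- Ormoneit, D., and Sen, Ś. (2002). Kernel-based reinforcement learning. *Machine Learning* 49.
- Sinclair, S. R., Banerjee, S., and Yu, C. L. (2021). Adaptive discretization in online reinforcement learning. arXiv:2110.15843.
- Slivkins, A. (2014). Contextual bandits with similarity information. *Journal of Machine Learning Research* 15.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

## Appendix A. Improved regret from nested partitions

This appendix is not needed for Theorem 1. The error in Proposition 2 is governed by the sum of the coefficients used to write $\underline f$ as a combination of indicators. Nested partitions make that sum smaller. They are a classical tool for the convergence of empirical measures (Dudley, 1969).

*Proof of Theorem 2.* Let $J=\lceil\log_2(1/\sigma)\rceil$. For $0\le j\le J$, let $S_j$ be the set of centers of a minimal $2^j\sigma$-covering of $\mathcal X$. Then $|S_j|\le M$, $|S_j|=O((2^j\sigma)^{-q})$ and $|S_J|=O(1)$.

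Set $\phi_{-1}(x)=x$, and let $\phi_j(x)$ be the point of $S_j$ nearest to $\phi_{j-1}(x)$, with ties broken in a fixed order. The triangle inequality gives $\rho_{\mathcal X}(x,\phi_j(x))\le(2^{j+1}-1)\sigma$. So the nonempty fibers of $\phi_0,\dots,\phi_J$ form nested Borel partitions whose level-$j$ cells have diameter at most $2^{j+2}\sigma$. The level-$0$ cells have diameter at most $2\sigma$, and we use them as the cells of $\mathcal X$ in Section 5.

Increase $\iota$ by $\log(J+1)$. The union bound in Proposition 2 then gives (3) for the cells of all levels. Let $\underline f_j$ equal $\inf_Df$ on each level-$j$ cell $D$, so that
$$\underline f=\underline f_0=\underline f_J+\sum_{j<J}\big(\underline f_j-\underline f_{j+1}\big).$$
The $j$-th difference is constant on level-$j$ cells and takes values in $[0,16L_12^j\sigma]$. Hence $\underline f$ is a nonnegative combination of cell indicators whose coefficients sum to at most
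$$2HM':=2H|S_J|+16L_1\sum_{j<J}2^j\sigma\,|S_j|=O\big(H+L_1\sigma^{1-q}\big).$$

Proposition 2 therefore holds with $M'\ge1$ in place of the factor $M$, and Sections 5.2 and 5.3 go through with this replacement. We obtain
$$
\mathcal R(K)=\widetilde O\Big(H^2\sqrt{\sigma^{-d}K}+L_1HK\sigma+H^3\sigma^{-d}+L_1H^2\sigma^{1-d-q}\Big).
$$
Since $K=\sigma^{-d-q}$ and $q\ge2$, each of $\sqrt{\sigma^{-d}K}$, $K\sigma$ and $\sigma^{-d}$ is at most $\sigma^{1-d-q}=K^{1-1/(d+q)}$. ∎
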